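\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{The Cost of Summarizing a Predictive Distribution: Sharp Exponents for Prediction-Powered Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution-informed prediction-powered inference (DiPPI) uses a predictive distribution through a finite-dimensional summary. We determine how much oracle efficiency such a summary can lose. We study Gaussian linear regression with coefficient of determination $\rho\in(0,1)$, and calibrated predictors whose inputs are independent of the covariates given the response. With $n$ labeled and $N$ unlabeled observations, retaining only the first $k$ predictive moments inflates the asymptotic variance by a worst-case factor
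\[
(N/n)^{\gamma_k+o(1)},\qquad
\gamma_k=\frac{\rho}{\rho+(1-\rho)\lceil k/2\rceil^2},
\]
as the limiting ratio $N/n$ grows. The worst case is over the predictor and the location and scale of the response. No fixed Lipschitz summary of dimension $k$ has a smaller exponent, and any finite number of fixed quantiles improves the best exponent by no more than one further moment does. For contrasts such as a centered intercept, the largest gain of the full distribution over its mean has exact order $(N/n)^{\rho}\sqrt{\log(N/n)}$. It falls to order $\log(N/n)$ for log-concave predictive distributions, and to at most $1/(1-\rho)$ for Gaussian ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prediction-powered inference \citep[PPI;][]{ppi} estimates a population parameter from a few labeled observations and many machine predictions. \citet{dippi} recently proposed distribution-informed prediction-powered inference (DiPPI), in which each prediction is a distribution $Q$ for the response. Their estimator regresses the score on the covariates and on a summary $\Phi(Q)\in\R^k$. For continuous responses, they suggest the predictive mean, the standard deviation and several quantiles. They derive the oracle variance for each choice of $\Phi$, and show that the full distribution is never worse than a point prediction computed from it.

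These results leave two quantitative questions open. The first is how large the gain over a point prediction can be. The second is how much of that gain survives the reduction from $Q$ to $k$ numbers, and which $k$ numbers should be kept. Both questions need a restriction on the predictor, since an arbitrary $Q$ may hide the response in features that have no predictive meaning. We therefore consider calibrated predictors, for which $Q$ is the conditional distribution of the response given the predictor's input. We let that input be any noisy measurement of the response, such as a text describing it. The predictor does not see the regression covariates.

To illustrate, suppose that ratings are regressed on price, and that a language model reads only the written review. A review that may be either enthusiastic or sarcastic produces a predictive distribution with two distant modes. An analyst who knows both modes can use the price to choose between them, and then predicts the rating almost exactly. An analyst who receives only the predictive mean cannot tell this review from a clearly lukewarm one. Thus the shape of $Q$ matters even though the predictive mean is unbiased and the least-squares score is linear in the response.

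In this paper, we find the largest possible size of this effect in Gaussian linear regression. Let $\rho$ be the population $R^2$ and let $r$ be the limiting ratio of labeled to unlabeled observations. We compare the oracle variances based on $\Phi(Q)$ and on $Q$, take the worst case over the predictors just described and the units of the response, and let $r\to0$. The first $k$ moments lose a factor $r^{-\gamma_k+o(1)}$, where $\gamma_k=\rho/\{\rho+(1-\rho)\lceil k/2\rceil^2\}$. Every fixed summary of dimension $k$ that is Lipschitz in the Wasserstein distance loses at least as much. This class includes Lipschitz basis coefficients and features computed from them by neural networks.

Three consequences hold in this setting. No such summary stays within a constant factor of the full-distribution oracle. The mean and variance together have the same exponent as the mean alone. Finally, the seven features used in the simulations of \citet{dippi} have an exponent no smaller than that of three moments, and strictly larger than that of five.

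We also identify which shapes produce the gain, for contrasts such as the intercept with centered covariates. If $Q$ is always Gaussian, the full distribution improves on the mean by a factor of at most $1/(1-\rho)$, however heterogeneous its variance may be. The largest factor has order $\log(1/r)$ for log-concave $Q$, and order $r^{-\rho}\sqrt{\log(1/r)}$ for unrestricted shapes.

\subsection{Related Work}
\label{sec:related}

Power tuning \citep{ppiplus}, score recalibration \citep[RePPI;][]{reppi} and post-hoc calibration \citep{calibeating} make better use of a given point prediction. Efficiency bounds for a given auxiliary variable go back to \citet{robins1994} and \citet{chen2008}; see \citet{xu2025} and \citet{lee2026} for the prediction-powered setting. Closest to our work, \citet{dippi} express the gap between a distribution and a point prediction as a covariance and characterize when it vanishes. We are not aware of earlier sharp rates in $N/n$ for this gap, or for the loss from a $k$-dimensional summary.

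Our problem reduces to estimation in Gaussian noise \citep{guo2011}, where \citet{alghamdi2021} approximate the minimum mean squared error of a fixed law from its moments. Our examples resemble the binning of \citet{wyner1976}, in which side information selects one of several distant candidates. The upper bound uses Gauss quadrature, a familiar tool for mixtures \citep{lindsay1989,wu2020}, and a two-point overlap bound in the manner of \citet{ziv1969}.

\citet{wagstaff2019} and \citet{amir2023} bound the dimension of injective representations of multisets and atomic measures. \citet{baranski2020} study injectivity outside a null set. We need a dimension bound under a weaker requirement: only the locations of the atoms must be recovered, and only almost everywhere. We obtain it from the homotopy argument for Lipschitz images in geometric measure theory \citep[Section~4.1]{federer1969}.

\section{Worst-Case Efficiency of a Summary}
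\label{sec:framework}

Let $X\in\R^p$ be a covariate vector, $Y\in\R$ a response, and $Z$ the input of a prediction system with output $Q$. The response is observed for $n$ units and missing for $N$ further independent units from the same population, with $n/N\to r\in(0,\infty)$. Put $\widetilde X=(1,X^\top)^\top$, and let $\theta^\star$ solve $\E\{\widetilde X(Y-\widetilde X^\top\theta)\}=0$. The target is $a^\top\theta^\star$ for a fixed $a\neq0$.

\begin{assumption}
\label{assump:model}
$Y=\mu+\sigma Y_0$ for some $\mu\in\R$ and $\sigma>0$. The vector $(X,Y_0)$ is nondegenerate Gaussian, $Y_0\sim N(0,1)$, and $\rho=\Var\{\E(Y_0\mid X)\}\in(0,1)$.
\end{assumption}

\begin{assumption}
\label{assump:predictor}
$Q$ is the conditional distribution of $Y$ given $Z$, and $Z$ is conditionally independent of $X$ given $Y$.
\end{assumption}

The second part of Assumption~\ref{assump:predictor} is the usual condition of nondifferential measurement error \citep{carroll2006}. The law of $Z$ given $Y$ is otherwise arbitrary. Experiment~2 of \citet{dippi} has this conditional independence, in a Gaussian linear model with $\rho=1/2$.

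\subsection{The efficiency ratio}
\label{sec:ratio}

Let $\ell(X)=a^\top\{\E(\widetilde X\widetilde X^\top)\}^{-1}\widetilde X$, and rescale $a$ so that $\E\ell(X)^2=1$. For a function $S$ of $Z$, Theorem~1 of \citet{dippi} gives the smallest asymptotic variance among corrections based on $(X,S)$:
\begin{equation}
\cV(S)=\frac{1}{1+r}\E\{\ell(X)^2\Var(Y\mid X,S)\}
+\frac{r}{1+r}\E\{\ell(X)^2\Var(Y\mid X)\}.
\label{eq:variance}
\end{equation}
This is also the efficiency bound for regular asymptotically linear estimators in the nonparametric model \citep[Theorem~4.1]{xu2025}. Our lower bounds therefore cover all such estimators that see $Q$ only through $S$.

A \emph{summary} is a Borel map $\Phi$ into a Euclidean space, defined on the distributions with finite moments of all orders. Under our assumptions, $Q$ is almost surely such a distribution. Fix $a$ and the law of $(X,Y_0)$, and define
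\begin{equation}
\Lambda_r(\Phi)=\sup_{\mu,\sigma,Z}\frac{\cV\{\Phi(Q)\}}{\cV(Q)},
\label{eq:lambda}
\end{equation}
where $Z$ ranges over all inputs satisfying Assumption~\ref{assump:predictor}. By \eqref{eq:variance}, $1\leq\Lambda_r(\Phi)\leq(1+r)/r$. The square root of $\Lambda_r(\Phi)$ is the largest asymptotic ratio of confidence-interval widths. The supremum over $(\mu,\sigma)$ expresses that $\Phi$ is chosen without knowing the units of the response. It has no effect for quantiles or for the moment summaries
\[
M_k(Q)=\Big(\int y\,Q(dy),\ldots,\int y^k\,Q(dy)\Big).
\]

The ratio depends on $X$ only through a scalar. Set
\[
s=\frac{\rho}{1-\rho},\qquad W=\frac{\E(Y_0\mid X)}{\rho},\qquad \xi=W-Y_0,\qquad X_\perp=X-\E(X\mid W).
\]
The jointly Gaussian variables $Y_0$, $\xi$ and $X_\perp$ are uncorrelated, and $\xi\sim N(0,1/s)$. By Assumption~\ref{assump:predictor}, $(Y_0,Z)$, $\xi$ and $X_\perp$ are then independent. Hence $\Var(Y_0\mid X,S)=\Var(Y_0\mid W,S)$, and
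\begin{equation}
\frac{\cV(S)}{\cV(Q)}=\frac{\cE(S)+(1-\rho)r}{\cE(Q)+(1-\rho)r},
\qquad
\cE(S)=\E\{w(W)\Var(Y_0\mid W,S)\}.
\label{eq:reduction}
\end{equation}
Here $w(x)=\E\{\ell(X)^2\mid W=x\}$ has the form $(b_0+b_1x)^2+b_2^2$.

We call the contrast \emph{orthogonal} if $\Cov\{\ell(X),Y\}=0$. This means that $b_1=0$ and $w\equiv1$. Examples are the intercept when $\E X=0$, and any slope whose true value is zero. Throughout, $L=\log(1/r)$, and $\asymp$ denotes equality up to constant factors as $r\to0$.

\subsection{The gain over the predictive mean}
\label{sec:mean}

We first take $\Phi=M_1$, so that the numerator in \eqref{eq:lambda} is the oracle variance of RePPI with the predictive mean. Let $\Lambda_r^{\mathrm G}$ and $\Lambda_r^{\mathrm{LC}}$ denote the supremum in \eqref{eq:lambda} over predictors for which $Q$ is almost surely Gaussian or log-concave, respectively. Both classes include point masses.

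\begin{theorem}
\label{thm:mean}
Suppose Assumptions~\ref{assump:model}--\ref{assump:predictor} hold and the contrast is orthogonal.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_r^{\mathrm G}(M_1)\leq1/(1-\rho)$ for every $r$, and $\Lambda_r^{\mathrm G}(M_1)\to1/(1-\rho)$ as $r\to0$.
\item $\Lambda_r^{\mathrm{LC}}(M_1)\asymp L$, whereas $\Lambda_r^{\mathrm{LC}}(M_2)\leq\pi e/2$ for every $r$.
\item $\Lambda_r(M_1)\asymp r^{-\rho}L^{1/2}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:mean} separates the sources of gain. Variation in the spread of a Gaussian prediction is worth a bounded factor. Log-concave predictions allow a logarithmic factor, and the predictive variance recovers it up to a constant. Separated modes allow a power of $N/n$, and that power is the $R^2$ of the regression.

\subsection{Summaries of a given dimension}
\label{sec:summaries}

We now allow every contrast and every shape of $Q$. For $k\geq1$, define
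\begin{equation}
\gamma_k=\frac{\rho}{\rho+(1-\rho)j^2}=\frac{s}{s+j^2},\qquad j=\lceil k/2\rceil.
\label{eq:gamma}
\end{equation}

\begin{theorem}
\label{thm:upper}
Suppose Assumptions~\ref{assump:model}--\ref{assump:predictor} hold. For each $k\geq1$, there is a constant $C$, depending only on $k$, $\rho$ and $w$, such that for all sufficiently small $r$,
\[
\Lambda_r(M_k)\leq C\,r^{-\gamma_k}L^{\lceil k/2\rceil+5/2}.
\]
\end{theorem}

The correction behind Theorem~\ref{thm:upper} is explicit. We replace $Q$ by the distribution with at most $j$ atoms that has the same first $2j-1$ moments, truncate its tails, and update it by Bayes' rule using $W$. This can fail only if $Q$ has substantial mass near more than $j$ points or in the far tails. Among $j+1$ points in $[-T,T]$, two are within $2T/j$ of each other, and then the oracle makes errors as well. Balancing these errors against the Gaussian tail beyond $T$ gives \eqref{eq:gamma}.

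Some regularity is needed for a converse, because a Borel map can encode $Q$ in one real number. We call a summary \emph{regular} if its restriction to the distributions on $[-1,1]$ is Lipschitz in the $1$-Wasserstein distance. Expectations of locally Lipschitz functions are regular, as are integrals of the quantile function against bounded weights. So is any locally Lipschitz function of finitely many regular features.

\begin{theorem}
\label{thm:lower}
Suppose Assumptions~\ref{assump:model}--\ref{assump:predictor} hold, and let $\Psi$ be a regular summary with values in $\R^k$ that does not depend on $r$.
\begin{enumerate}[label=(\roman*)]
\item If $k\geq1$, then $\Lambda_r(\Psi)\geq r^{-\gamma_k+o(1)}$ as $r\to0$.
\item Let $k\geq0$, and let $\Phi$ consist of $\Psi$ and finitely many quantiles of $Q$ at fixed levels in $(0,1)$. Then $\Lambda_r(\Phi)\geq r^{-\gamma_{k+1}+o(1)}$ as $r\to0$.
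\end{enumerate}
\end{theorem}

One might expect $j+1$ numbers to suffice for a distribution with $j+1$ separated atoms. If the locations are known, then $W$ selects the correct atom, and the weights hardly matter. The main step in the proof of Theorem~\ref{thm:lower} shows that a Lipschitz summary cannot record the locations alone. It must forget a location as the corresponding weight tends to zero, and this forces it to have at least $2j+1$ coordinates.

The next result combines the two theorems. Let
\[
\Phi_7(Q)=\big(\operatorname{mean}(Q),\operatorname{sd}(Q),q_{0.1}(Q),q_{0.25}(Q),q_{0.5}(Q),q_{0.75}(Q),q_{0.9}(Q)\big)
\]
be the summary in the simulations of \citet{dippi}.

\begin{corollary}
\label{cor:minimax}
Under Assumptions~\ref{assump:model}--\ref{assump:predictor}, for every contrast and every $k\geq1$,
\[
\min_{\Psi}\,\liminf_{r\to0}\frac{\log\Lambda_r(\Psi)}{\log(1/r)}
=\lim_{r\to0}\frac{\log\Lambda_r(M_k)}{\log(1/r)}=\gamma_k,
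\]
where the minimum is over regular summaries with values in $\R^k$. Moreover,
\[
\Lambda_r(\Phi_7)\geq r^{-\rho/(4-3\rho)+o(1)},
\qquad
\Lambda_r(M_7)=r^{-\rho/(16-15\rho)+o(1)}.
\]
\end{corollary}

Table~\ref{tab:exponents} lists the first few exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Summary & Exponent of $N/n$ & Value at $\rho=1/2$\\
\midrule
One or two moments & $\rho$ & $1/2$\\
Finitely many fixed quantiles & at least $\rho$ & at least $1/2$\\
Three or four moments & $\rho/(4-3\rho)$ & $1/5$\\
$\Phi_7$ & at least $\rho/(4-3\rho)$ & at least $1/5$\\
Five or six moments & $\rho/(9-8\rho)$ & $1/10$\\
Seven or eight moments & $\rho/(16-15\rho)$ & $1/17$\\
\bottomrule
\end{tabular}
\caption{Worst-case variance inflation under Assumptions~\ref{assump:model}--\ref{assump:predictor}.}
\label{tab:exponents}
\end{table}

\begin{remark}
The answer degenerates when Assumption~\ref{assump:predictor} is changed in any of three natural ways. If $Q$ is the law of $Y$ given $(X,Z)$, then $\E(Y\mid X,Q)=M_1(Q)$ and the mean loses nothing. If either part of the assumption is dropped, then $M_k$ can lose the maximal factor $(1+r)/r$.

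To see this, take $Y=Y_0$, with density $\phi$. Let $\psi\neq0$ satisfy $|\psi|\leq1$ and be orthogonal in $L^2(\phi)$ to polynomials of degree at most $k$. Let $\tau:\R\to(0,1)$ be strictly increasing. The uncalibrated predictive density $\phi\{1+\tau(Y)\psi\}$ reveals $Y$. Alternatively, draw $B\in\{-1,1\}$ with $\E(B\mid X,Y)=\tau(\xi)\psi(Y)$, and let $Z=(\xi,B)$. The calibrated density is then $\phi\{1+B\tau(\xi)\psi\}$, which together with $X$ reveals $Y=W-\xi$. In both cases $M_k(Q)$ is constant.
\end{remark}

\section{Extremal Examples}
\label{sec:examples}

All of our lower bounds use one construction, which we describe in the units of $Y_0$. Let $\phi$ be the standard normal density. Let $P$ be a random distribution whose mean measure has a density $\bar p$, and let $\alpha\in(0,1)$ satisfy $\alpha\bar p\leq\phi$.

With probability $\alpha$, a unit is \emph{ambiguous}: we draw $P$, draw $Y_0$ from $P$, and set $Z=P$. Otherwise it is \emph{revealed}: we draw $Y_0$ from the density $(\phi-\alpha\bar p)/(1-\alpha)$ and set $Z=\delta_{Y_0}$. We then draw $X$ from its conditional law given $Y_0$, using independent randomness. The marginal law of $Y_0$ is $N(0,1)$, and its conditional law given $Z$ is $Z$. Both assumptions therefore hold.

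\medskip\noindent
\textbf{Example 1: Gaussian predictions.}
Fix $v_0\in(0,1)$, draw $m\sim N(0,1-v_0)$, and set $P=N(m,v_0)$. Here $\bar p=\phi$, so every $\alpha$ is allowed. When $\alpha$ is small, an analyst who sees only the mean treats almost every unit as revealed. This example approaches the constant in Theorem~\ref{thm:mean}(i).

\medskip\noindent
\textbf{Example 2: Wide uniform predictions.}
Let $A=\{(1-\rho)L\}^{1/2}$ and $\alpha=r$. Draw $m$ uniformly from $[0,1]$, and let $P$ be uniform on $[m-A,m+A]$. Since $\phi(A+1)/r\to\infty$, we have $\alpha\bar p\leq\phi/2$ for small $r$. This example attains the order in Theorem~\ref{thm:mean}(ii).

\medskip\noindent
\textbf{Example 3: Two distant modes.}
Let $T=\{2(1-\rho)L\}^{1/2}$ and $\alpha=\phi(T)/(2T)$, with $r$ small enough that $T\geq2$. Draw $b$ uniformly from $[T-1/T,T]$, and set
\[
P=\frac{1+\rho}{2}\,\delta_b+\frac{1-\rho}{2}\,\delta_{-b}.
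\]
The density $\bar p$ is at most $T$ and vanishes outside $[-T,T]$, so $\alpha\bar p\leq\phi/2$. The mean of $P$ is $\rho b$, which also equals $\E(Y_0\mid W=b)$. An ambiguous unit with $Y_0=b$ therefore looks like a typical revealed unit with the same covariates. The full distribution gives a variance within a constant factor of labeling all $n+N$ units. The mean gives a variance larger by a factor of order $r^{-\rho}L^{1/2}$.

\section{Discussion}
\label{sec:discussion}

For Gaussian linear regression with a calibrated, nondifferential predictor, we have found the best worst-case exponent for regular summaries of each dimension. Moments attain it, and it is positive in every dimension. The loss occurs because the analyst must combine $Q$ with covariates that the predictor did not see. A predictor that conditions correctly on those covariates removes it.

The results concern oracle variances, with the sample sizes tending to infinity before $r\to0$. They do not account for the cost of learning the correction, which may be substantial in our examples because ambiguous units are rare. They also describe the worst case, and Theorem~\ref{thm:mean} shows that simple shapes behave much better. Finally, Theorem~\ref{thm:lower} holds the summary fixed while $r$ and the scale of the response vary. We have not determined the best exponent for summaries tuned to both, or for summaries that are merely continuous.

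\clearpage
\appendix
\begin{center}
{\LARGE\bfseries Appendix}
\end{center}

\section{Proofs}
\label{app:proofs}

Except where stated otherwise, we take $\mu=0$ and $\sigma=1$. This entails no loss for moment summaries, since a change of units transforms $M_k(Q)$ bijectively. Constants $c,C>0$ may depend on $k$, $\rho$ and $w$, but not on $r$ or $T$. We abbreviate $\cE\{\Phi(Q)\}$ to $\cE(\Phi)$.

\subsection{Preliminaries}

Let $g$ be the density of $\xi$. For a measurable rule $f:\R\to\R$ and a finite measure $P$, define
\[
R_f(y)=\int w(x)\{f(x)-y\}^2g(x-y)\,dx,
\qquad
\cB(P)=\inf_f\int R_f\,dP.
\]
For the measures used below, the infimum is attained by the posterior mean. The functional $\cB$ is nonnegative, positively homogeneous and superadditive, and hence monotone.

Since $\xi$ is independent of $(Y_0,Z)$, we have $\cE(Q)=\E\cB(Q)$. More generally, $\cE(S)$ is the minimum of $\E\int R_f\,dQ$ over rules $f$ chosen measurably from $S$. We also use
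\begin{equation}
w(x)\leq C(1+y^2)\{1+(x-y)^2\}\qquad(x,y\in\R).
\label{eq:weight}
\end{equation}

The following lemma limits how much the covariates can reduce the error on a bounded interval.

\begin{lemma}
\label{lem:overlap}
Let $T\geq1$ and $0\leq D\leq T$. If a probability measure $P$ is supported on an interval of length $2D$, then
\[
\cB(P)\geq c\,T^{-3}e^{-sD^2/2}\,\Var(P).
\]
If $w\equiv1$, then $T^{-3}$ may be replaced by $T^{-1}$.
\end{lemma}

\begin{proof}
First suppose $P$ has at most two atoms, with midpoint $z$. If $|x-z|\leq1/T$ and $y$ is an atom, then
\[
g(x-y)\geq g(D+1/T)\geq g(0)e^{-3s/2}e^{-sD^2/2}.
\]
Also $\int\{f(x)-y\}^2P(dy)\geq\Var(P)$ for every $x$. Thus every rule $f$ satisfies
\begin{equation}
\int R_f\,dP\geq c\,e^{-sD^2/2}\,\Var(P)\,\inf_{z'}\int_{z'-1/T}^{z'+1/T}w(x)\,dx.
\label{eq:overlap}
\end{equation}
The infimum is at least $2b_1^2/(3T^3)$ if $b_1\neq0$. Otherwise $w\equiv1$ and it equals $2/T$.

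A general $P$ is a mixture of distributions on the same interval that have at most two atoms and the same mean as $P$. This is the standard decomposition used in the Skorokhod embedding. The variances of the components average to $\Var(P)$, so averaging \eqref{eq:overlap} over the mixture proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}
Here $w\equiv1$. Write $M=M_1(Q)$ and $v=\Var(Q)$. The constant rule $f=M$ gives
\begin{equation}
\cE(M_1)\leq\E v.
\label{eq:mean-upper}
\end{equation}
For the predictors of Section~\ref{sec:examples}, let $\Pi$ be the conditional probability, given $(M,W)$, that a unit is revealed. Since $Y_0=M$ for revealed units, the Cauchy--Schwarz inequality gives
\[
\{\E(Y_0-M\mid M,W)\}^2\leq(1-\Pi)\,\E\{(Y_0-M)^2\mid M,W\}.
\]
Consequently,
\begin{equation}
\cE(M_1)\geq\E\{\Pi\,(Y_0-M)^2\}.
\label{eq:mean-lower}
\end{equation}

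\emph{Part (i).} If $Q$ is Gaussian, then $\E\exp\{tM+t^2(v-1)/2\}=1$ for every $t$. Letting $t\to\infty$ and applying Fatou's lemma shows that $v\leq1$ almost surely. Therefore
\[
\cE(Q)=\E\frac{v}{1+sv}\geq\frac{\E v}{1+s}=(1-\rho)\E v.
\]
The upper bound follows from \eqref{eq:reduction} and \eqref{eq:mean-upper}.

In Example~1, $\cE(Q)=\alpha v_0/(1+sv_0)$. The joint densities of $(M,W)$ within the two types of unit are positive and do not depend on $\alpha$. Thus $\Pi\to1$ pointwise as $\alpha\to0$. By \eqref{eq:mean-lower} and dominated convergence, $\liminf_{\alpha\to0}\cE(M_1)/\alpha\geq v_0$. Letting $r\to0$, then $\alpha\to0$, and then $v_0\to1$ gives $\liminf_{r\to0}\Lambda_r^{\mathrm G}(M_1)\geq1+s=1/(1-\rho)$.

\emph{Part (ii).} We use two published inequalities for the differential entropy $h$. A log-concave density with variance $v$ has entropy at least $\frac12\log(4v)$ \citep{marsiglietti2018}. Every estimator of $Y_0$ from $W$ has mean squared error at least $e^{2h(Y_0\mid W)}/(2\pi e)$ \citep[Section~8.6]{cover2006}.

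Let $Y_0$ have a log-concave law $Q$ with $v>0$. Since the Gaussian law maximizes entropy for a given variance,
\[
h(Y_0\mid W)=h(Y_0)+h(\xi)-h(W)\geq\tfrac12\log(4v)-\tfrac12\log(1+sv).
\]
Hence
\begin{equation}
\cB(Q)\geq\frac{2}{\pi e}\cdot\frac{v}{1+sv},
\label{eq:log-concave}
\end{equation}
and this is trivial if $v=0$. The rule $f(x)=(M+svx)/(1+sv)$ depends only on $M_2(Q)$ and has risk $v/(1+sv)$. This proves $\Lambda_r^{\mathrm{LC}}(M_2)\leq\pi e/2$.

Next, $v\leq\E(Y_0^2\mid Z)$, so Jensen's inequality gives $\E e^{v/4}\leq\E e^{Y_0^2/4}=\sqrt2$. Also $v\mathbf 1(v>8L)\leq8re^{v/4}$. Applying \eqref{eq:log-concave} on $\{v\leq8L\}$ yields
\[
\E v\leq\frac{\pi e}{2}(1+8sL)\,\cE(Q)+8\sqrt2\,r.
\]
Together with \eqref{eq:mean-upper}, this proves $\Lambda_r^{\mathrm{LC}}(M_1)\leq CL$ for small $r$.

In Example~2, the rule $f(x)=x$ on ambiguous units gives $\cE(Q)\leq r/s$. Consider the joint density of $(M,W)$ at $(m,x)$, where $m\in[0,1]$ and $|x-m|\leq A+1$. Ambiguous units contribute at most $rg(0)$. Revealed units contribute at least $\phi(1)g(A+1)/2=r^{\rho/2+o(1)}$. For small $r$, it follows that $\Pi\geq1/2$ for every ambiguous unit with $|\xi|\leq1$. By \eqref{eq:mean-lower},
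\[
\cE(M_1)\geq\frac r2\Pr(|\xi|\leq1)\frac{A^2}{3}\geq crL.
\]
Equation~\eqref{eq:reduction} gives $\Lambda_r^{\mathrm{LC}}(M_1)\geq cL$.

\emph{Part (iii).} Let $T^2=2(1-\rho)L$, so that $e^{-T^2/2}=r^{1-\rho}$ and $e^{sT^2/2}=r^{-\rho}$. Let $I=[-T,T]$, and let $z$ be the mean of $Q$ conditioned on $I$, or zero if $Q(I)=0$. By Lemma~\ref{lem:overlap} and the monotonicity of $\cB$,
\[
v\leq\int(y-z)^2\,Q(dy)\leq CTe^{sT^2/2}\cB(Q)+4\int_{|y|>T}y^2\,Q(dy).
\]
The last integral has expectation at most $CTe^{-T^2/2}$. Thus $\cE(M_1)\leq CTr^{-\rho}\{\cE(Q)+r\}$, which is the upper bound.

In Example~3, use the rule $f(x)=b\operatorname{sign}(x)$ on ambiguous units. Since $b^2\geq T^2-2$, its risk is $4b^2\Pr(\xi>b)\leq CTe^{-sT^2/2}$. Hence
\[
\cE(Q)\leq C\alpha Te^{-sT^2/2}\leq Cr.
\]
Now consider the joint density of $(M,W)$ at $(\rho b,x)$, where $b\in[T-1/T,T]$ and $|x-b|\leq1$. Ambiguous units contribute at most $\alpha Tg(0)/\rho\leq Ce^{-T^2/2}$. Since $\rho^2+s(1-\rho)^2=\rho$, revealed units contribute at least
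\[
\tfrac12\phi(\rho b)\,g\{(1-\rho)b+1\}\geq c\,e^{-\rho T^2/2-CT}.
\]
For small $r$, it follows that $\Pi\geq1/2$ for every ambiguous unit with $Y_0=b$ and $|\xi|\leq1$. For such a unit, $Y_0-M=(1-\rho)b$. By \eqref{eq:mean-lower},
\[
\cE(M_1)\geq c\alpha T^2\geq cTr^{1-\rho}.
\]
Equation~\eqref{eq:reduction} gives $\Lambda_r(M_1)\geq cTr^{-\rho}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The proof has three steps. We replace $Q$ by a quadrature rule, bound the resulting excess risk by a polynomial approximation error, and then bound that error by the oracle risk.

Let $j=\lceil k/2\rceil$, and define $T$ by $(1+s/j^2)T^2/2=L$. Then
\begin{equation}
e^{sT^2/(2j^2)}=r^{-\gamma_k},\qquad e^{-T^2/2}=r^{1-\gamma_k}.
\label{eq:T}
\end{equation}
We take $r$ small enough that $T\geq1$.

\emph{Step 1: Quadrature.} Define
\[
\Delta(Q)=\min\Big\{\int u^2\,dQ:\ u\text{ is a monic polynomial of degree }j\Big\}.
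\]
If $Q$ is supported on at most $j$ points, put $G=Q$. Otherwise the minimizer $u_j$ is the monic orthogonal polynomial of degree $j$. Its zeros are real and distinct, and they support a probability measure $G$ with the same first $2j-1$ moments as $Q$ \citep[Sections~3.3--3.4]{szego1975}.

In either case, $G$ is the only distribution with at most $j$ atoms and these moments. Indeed, the difference of two such distributions has at most $2j$ atoms and annihilates every polynomial of degree at most $2j-1$, so it is zero. An injective Borel map between standard Borel spaces has a Borel inverse on its image. Thus $G$ is a Borel function of $M_k(Q)$.

For every $F\in C^{2j}(\R)$ with compact support,
\begin{equation}
\Big|\int F\,dQ-\int F\,dG\Big|\leq\frac{\|F^{(2j)}\|_\infty}{(2j)!}\,\Delta(Q).
\label{eq:quadrature}
\end{equation}
This is trivial if $G=Q$. Otherwise, let $H$ be the polynomial of degree at most $2j-1$ that matches $F$ and $F'$ at the zeros of $u_j$. Then $\int H\,dQ=\int H\,dG=\int F\,dG$. The Hermite remainder formula gives $|F-H|\leq\|F^{(2j)}\|_\infty u_j^2/(2j)!$, which proves \eqref{eq:quadrature}.

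\emph{Step 2: Excess risk.} Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_T(y)=\chi(y/T)$. For any rule with $|f|\leq2T$, differentiation under the integral and \eqref{eq:weight} show that $R_f$ and its first $2j$ derivatives are bounded by $CT^4$ on $[-2T,2T]$. No smoothness of $f$ is needed, since the derivatives are taken in $y$. Therefore
\begin{equation}
\|(\chi_TR_f)^{(2j)}\|_\infty\leq CT^4.
\label{eq:risk-smooth}
\end{equation}
By \eqref{eq:weight}, such a rule also satisfies $R_f(y)\leq Cy^4$ for $|y|>T$.

Let $f_G$ and $f_Q$ be the posterior means for the finite measures $\chi_TG$ and $\chi_TQ$, with the zero rule assigned to the zero measure. Both are bounded by $2T$. Using \eqref{eq:quadrature} and \eqref{eq:risk-smooth} twice, and the optimality of $f_G$ in between, gives
\begin{align*}
\int\chi_TR_{f_G}\,dQ
&\leq\int\chi_TR_{f_G}\,dG+CT^4\Delta(Q)\\
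&\leq\int\chi_TR_{f_Q}\,dG+CT^4\Delta(Q)
\leq\cB(\chi_TQ)+2CT^4\Delta(Q).
\end{align*}
The rule $f_G$ depends only on $M_k(Q)$, and $\cB(\chi_TQ)\leq\cB(Q)$. Adding the contribution of $|y|>T$ and taking expectations yields
\begin{equation}
\cE(M_k)\leq\cE(Q)+CT^4\,\E\Delta(Q)+CT^3e^{-T^2/2}.
\label{eq:excess}
\end{equation}

\emph{Step 3: Comparison with the oracle.} Partition $[-T,T]$ into intervals $J_1,\ldots,J_j$ of length $2T/j$. Let $z_i$ be the mean of $Q$ conditioned on $J_i$, or any point of $J_i$ if $Q(J_i)=0$. The monic polynomial $\prod_i(y-z_i)$ gives
\[
\Delta(Q)\leq(2T)^{2j-2}\sum_{i=1}^j\int_{J_i}(y-z_i)^2\,Q(dy)+\int_{|y|>T}(2y)^{2j}\,Q(dy).
\]
By Lemma~\ref{lem:overlap} with $D=T/j$ and the superadditivity of $\cB$, the sum is at most $CT^3e^{sT^2/(2j^2)}\cB(Q)$. Consequently,
\[
\E\Delta(Q)\leq CT^{2j+1}e^{sT^2/(2j^2)}\cE(Q)+CT^{2j-1}e^{-T^2/2}.
\]
Substituting into \eqref{eq:excess} and using \eqref{eq:T} gives
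\[
\cE(M_k)\leq CT^{2j+5}r^{-\gamma_k}\{\cE(Q)+r\}.
\]
The constant does not depend on the predictor. Since $T^2\leq2L$, the theorem follows from \eqref{eq:reduction}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma is the dimension bound described after Theorem~\ref{thm:lower}. Let $I_0,\ldots,I_j$ be compact intervals of positive length, and let $\eta>0$. Define
\[
\Omega_0=I_0,\qquad\Omega_i=\Omega_{i-1}\times[0,\eta]\times I_i\quad(1\leq i\leq j).
\]
We write a point of $\Omega_i$ as $(y_0,t_1,y_1,\ldots,t_i,y_i)$. In the application, $y_i$ is the location of an atom and $t_i$ is its weight.

\begin{lemma}
\label{lem:dimension}
Let $F_i:\Omega_i\to\R^k$, $0\leq i\leq j$, be Lipschitz maps such that, for $i\geq1$,
\begin{equation}
F_i(x,0,y)=F_{i-1}(x)\qquad(x\in\Omega_{i-1},\ y\in I_i).
\label{eq:compatible}
\end{equation}
Suppose that, for each $i$, there is a Borel function $D_i$ with $D_i\circ F_i=y_i$ almost everywhere on $\Omega_i$. Then $k\geq2j+1$.
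\end{lemma}

We prove Lemma~\ref{lem:dimension} in Appendix~\ref{app:dimension}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In part (i), put $\Phi=\Psi$ and $K=k$. In part (ii), put $K=k+1$. Let $j=\lceil K/2\rceil$, so that $K\leq2j$. We first find a random atomic distribution with a location that $\Phi$ does not determine. We then place it in the Gaussian model and compare the two risks.

\emph{Step 1: A location that is not determined.} Fix $\varepsilon\in(0,1/(2j))$, and let
\[
I_l=[-1,1]\cap\Big[-1+\frac{2l}{j}-\varepsilon,\ -1+\frac{2l}{j}+\varepsilon\Big],\qquad 0\leq l\leq j.
\]
These intervals have lengths between $\varepsilon$ and $2\varepsilon$, and the gaps between them are $2(1/j-\varepsilon)$. Choose $0<\eta<1/j$. In part (ii), also require that $1-j\eta$ exceed every quantile level. For $\omega\in\Omega_i$, define
\[
P_\omega=\Big(1-\sum_{l=1}^it_l\Big)\delta_{y_0}+\sum_{l=1}^it_l\,\delta_{y_l}.
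\]
The map $\omega\mapsto P_\omega$ is Lipschitz in the $1$-Wasserstein distance.

In part (i), set $F_i(\omega)=\Psi(P_\omega)$. In part (ii), all the quantiles of $P_\omega$ used by $\Phi$ equal $y_0$, and we set $F_i(\omega)=(\Psi(P_\omega),y_0)$. In both cases the maps $F_i:\Omega_i\to\R^K$ are Lipschitz and satisfy \eqref{eq:compatible}, and $\Phi(P_\omega)$ is a Borel function of $F_i(\omega)$. By Lemma~\ref{lem:dimension}, there is an index $i$ for which $y_i$ does not agree almost everywhere on $\Omega_i$ with any Borel function of $\Phi(P_\omega)$. Fix this $i$.

Draw $\omega$ uniformly from $\Omega_i$, and then draw a point from $P_\omega$. Let $\mathcal A$ be the event that this point is $y_i$. The weight of $y_i$ is positive almost everywhere. Thus $\Pr(\mathcal A)>0$, and the law of $\omega$ given $\mathcal A$ is equivalent to the uniform law. It follows that
\begin{equation}
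\kappa:=\Pr(\mathcal A)\,\E\big[\Var\{y_i\mid\Phi(P_\omega),\mathcal A\}\,\big|\,\mathcal A\big]>0.
\label{eq:kappa}
\end{equation}
This number does not depend on $r$. In the rest of the proof, constants may also depend on $\Phi$ and $\varepsilon$.

\emph{Step 2: The predictor.} Define $T$ by $(1+s/j^2)T^2/2=L$, and suppose $T\geq1$. Take $\mu=0$ and $\sigma=1/T$. Apply the construction of Section~\ref{sec:examples}, with $P$ the image of $P_\omega$ under multiplication by $T$. Its mean density vanishes outside $[-T,T]$ and is at most $1/\varepsilon$. We may therefore take $\alpha=\varepsilon\phi(T)$. For an ambiguous unit, the predictive distribution of $Y=Y_0/T$ is exactly $P_\omega$.

\emph{Step 3: The two risks.} For an ambiguous unit, the oracle may estimate $Y_0$ by the atom of $P$ nearest to $W$. This is correct if $|\xi|<T(1/j-\varepsilon)$, and the squared error never exceeds $4T^2$. For $u\geq0$,
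\[
\E\{(1+\xi^2)\mathbf 1(|\xi|\geq u)\}\leq C(1+u^2)e^{-su^2/2}.
\]
Also $r=e^{-T^2/2}e^{-sT^2/(2j^2)}\leq C\alpha e^{-sT^2/(2j^2)}$. With \eqref{eq:weight}, these bounds give
\begin{equation}
\cE(Q)+r\leq C\alpha T^6\exp\{-s(1/j-\varepsilon)^2T^2/2\}.
\label{eq:oracle-small}
\end{equation}

For a rule based on $\Phi(Q)$, count only its errors on ambiguous units with $Y_0=Ty_i$. Given this event and the summary, $Y_0$ lies in the interval $TI_i$, whose length is at most $2\varepsilon T$. The noise $\xi$ remains independent of $Y_0$. Lemma~\ref{lem:overlap} and \eqref{eq:kappa} therefore give
\begin{equation}
\cE(\Phi)\geq\alpha\cdot cT^{-3}e^{-s\varepsilon^2T^2/2}\cdot T^2\kappa.
\label{eq:summary-large}
\end{equation}
Combining \eqref{eq:reduction}, \eqref{eq:oracle-small} and \eqref{eq:summary-large} yields
\[
\Lambda_r(\Phi)\geq cT^{-7}\exp\Big\{\frac{sT^2}{2j^2}(1-2j\varepsilon)\Big\}
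=cT^{-7}r^{-\gamma_K(1-2j\varepsilon)}.
\]
Since $T^2\leq2L$, we obtain $\liminf_{r\to0}L^{-1}\log\Lambda_r(\Phi)\geq\gamma_K(1-2j\varepsilon)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dimension}}
\label{app:dimension}

We first show that a $d$-dimensional Lipschitz surface cannot move off itself without sweeping out an additional dimension.

\begin{lemma}
\label{lem:sliding}
Let $O\subset\R^d$ be open, with $d\geq1$. Let $F^0:O\to\R^k$ be Lipschitz, with a derivative of rank $d$ at some point. Then there is a finite signed measure $\nu$ on $\R^k$, with $\nu(\R^k)=1$, that has the following property.

Suppose $\tau>0$ and $F:O\times[0,\tau]\to\R^k$ is Lipschitz, $F(\cdot,0)=F^0$, and the derivative of $F$ has rank at most $d$ almost everywhere. Then, for almost every sufficiently small $t>0$, the measure $\nu$ is absolutely continuous with respect to the image of Lebesgue measure under $F(\cdot,t)$.
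\end{lemma}

\begin{proof}
After translations, the point of rank $d$ is the origin and $F^0(0)=0$. Choose a linear map $A:\R^k\to\R^d$ such that $AF^0$ has the identity as its derivative at the origin. Choose $\beta>0$ so that the closure of $U=\{x:|x|<\beta\}$ lies in $O$, and $|AF^0(x)-x|\leq\beta/4$ on $U$. Let $\psi$ be a smooth function on $\R^d$ with integral one, supported in $\{|z|\leq\beta/4\}$. These choices depend only on $F^0$.

Given $F$, extend it by $F(\cdot,t)=F^0$ for $t<0$. This preserves the Lipschitz and rank conditions. Choose $t_0\in(0,\tau)$ so that $|AF(x,t)-x|\leq\beta/2$ for $x\in U$ and $t\leq t_0$. For these $t$, define a finite signed measure $\nu_t$ with compact support by
\[
\int u\,d\nu_t=\int_Uu\{F(x,t)\}\,\psi\{AF(x,t)\}\,\det\nabla_x(AF)(x,t)\,dx.
\]
By construction, $\nu_t$ is absolutely continuous with respect to the image of Lebesgue measure under $F(\cdot,t)$. Put $\nu=\nu_0$, which depends only on $F^0$.

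Fix a polynomial $u$ on $\R^k$, and consider the smooth $d$-form
\[
\lambda=u\cdot A^*(\psi\,dz_1\wedge\cdots\wedge dz_d).
\]
Let $\zeta$ be a smooth function of $t$ with compact support in $(-1,t_0)$. The form $\zeta F^*\lambda$ has compact support in $U\times(-1,t_0)$, because $\psi(AF)=0$ when $|x|>3\beta/4$. For smooth $F$, Stokes' theorem gives
\begin{equation}
\int\zeta'(t)\,dt\wedge F^*\lambda+\int\zeta\,F^*(d\lambda)=0.
\label{eq:stokes}
\end{equation}
The same identity holds for Lipschitz $F$ by mollification. The mollified maps converge locally uniformly, so the supports remain in a fixed compact subset. Their derivatives are bounded and converge almost everywhere, so both integrals converge.

The form $d\lambda$ has degree $d+1$. The rank condition therefore gives $F^*(d\lambda)=0$ almost everywhere, and \eqref{eq:stokes} becomes
\[
\int\zeta'(t)\Big(\int u\,d\nu_t\Big)dt=0.
\]
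Thus $\int u\,d\nu_t$ is almost everywhere constant on $(-1,t_0)$, and it equals $\int u\,d\nu$ for $t<0$. The countably many monomials determine a finite signed measure with compact support. Hence $\nu_t=\nu$ for almost every $t\in(0,t_0)$.

It remains to compute the total mass. Define
\[
H(x,t)=x+\min\{\max(t,0),1\}\{AF^0(x)-x\}.
\]
Then $|H(x,t)-x|\leq\beta/4$ on $U\times\R$. Apply \eqref{eq:stokes} on $U\times\R$ to $H$ and the closed form $\psi\,dz_1\wedge\cdots\wedge dz_d$. It shows that $\int_U\psi(H)\det\nabla_xH\,dx$ is almost everywhere constant in $t$. This integral equals one for $t<0$ and $\nu(\R^k)$ for $t>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dimension}]
We show by induction that $F_i$ has a derivative of rank $2i+1$ at some interior point of $\Omega_i$. The case $i=j$ then gives $k\geq2j+1$. We use throughout that Lipschitz maps are differentiable almost everywhere.

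The map $F_0$ is not constant, since $D_0\circ F_0=y_0$ almost everywhere. Being Lipschitz on an interval, it has a nonzero derivative at some interior point.

Now let $i\geq1$, put $d=2i-1$, and suppose $F_{i-1}$ has a derivative of rank $d$ at an interior point. Write the arguments of $F_i$ as $(x,t,y)$, with $x\in\Omega_{i-1}$. The Borel sets $E_y=D_i^{-1}(\{y\})$ are disjoint. A signed measure of total mass one can therefore be concentrated on at most one of them.

We first claim that, for some interior point $y^\circ$ of $I_i$, the map $F_i(\cdot,\cdot,y^\circ)$ has a derivative of rank $d+1$ at an interior point. Suppose not. Let $\nu$ be the measure that Lemma~\ref{lem:sliding} associates with $F_{i-1}$. By \eqref{eq:compatible}, that lemma applies with this same $\nu$ to $F_i(\cdot,\cdot,y)$ for every interior $y$. By Fubini's theorem, for almost every $y$ and almost every $t$, the image of Lebesgue measure under $F_i(\cdot,t,y)$ is concentrated on $E_y$. Hence $\nu$ is concentrated on $E_y$ for almost every $y$. This is impossible, and the claim follows.

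Suppose next that the derivative of $F_i$ has rank at most $d+1$ almost everywhere. Apply Lemma~\ref{lem:sliding} in dimension $d+1$ to $F_i(\cdot,\cdot,y^\circ)$, with $y-y^\circ$ as the time variable. For almost every $y$, the image of Lebesgue measure under $F_i(\cdot,\cdot,y)$ is concentrated on $E_y$. We obtain a signed measure of total mass one that is concentrated on $E_y$ for almost every $y$ slightly larger than $y^\circ$. This is again impossible. Therefore $F_i$ has a derivative of rank $d+2=2i+1$ at some interior point.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The summary $M_k$ is regular, because monomials are Lipschitz on $[-1,1]$. Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) give the first assertion. The mean and standard deviation are in Borel bijection with $M_2$. Theorem~\ref{thm:lower}(ii) with $\Psi=M_2$ therefore gives $\Lambda_r(\Phi_7)\geq r^{-\gamma_3+o(1)}$. Finally, \eqref{eq:gamma} gives $\gamma_3=\rho/(4-3\rho)$ and $\gamma_7=\rho/(16-15\rho)$.
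\end{proof}

\end{document}
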